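\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title[How many barriers does impulse control need?]{How many barriers does impulse control need under a level-dependent intensity of bankruptcy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal dividends with a fixed transaction cost $\beta$ and discount rate $q$ in an Omega model. The surplus is an arbitrary spectrally negative L\'evy process, with Laplace exponent $\psi$, right inverse $\Phi$ and Gaussian coefficient $\sigma$. The bankruptcy rate is any non-increasing function with values in $[0,\phi]$, and may be positive where dividends are paid. We prove that a double barrier strategy is optimal for all such rates and all costs if and only if $\sigma^2\Phi(q+\phi)^2\geq 2\phi$. Otherwise, for small $\beta$ and in the worst case over the rate, the number of lower barriers needed has the order of the root $n$ of $n\psi(n)=1/\beta$, and, at fixed $\beta$, the loss from using only $K$ bands has the order $1/(K\psi(K))$. We also give an explicit bound on the number of lower barriers, valid for every process, whose constant cannot be improved. Finally, we settle the corresponding dichotomy over all claim distributions in the Cram\'er--Lundberg model, for rates that vanish on the positive half-line.
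\end{abstract}

\maketitle

\section{Introduction}

This paper deals with de Finetti's dividend problem when each payment carries a fixed cost $\beta>0$. The surplus is a spectrally negative L\'evy process (SNLP), and a company with surplus $x$ goes bankrupt at rate $\omega(x)$, as in the Omega model of Albrecher, Gerber and Shiu \cite{AGS}. The simplest candidate for optimality is a double barrier strategy, which lowers the surplus to $c_1$ each time it reaches $c_2$ or more. Loeffen \cite{Loeffen} proved its optimality under classical ruin when the L\'evy density is log-convex. For a log-convex L\'evy tail, Renaud \cite{Renaud23} treated Parisian ruin, and Mata \cite{Mata}, building on \cite{MR}, treated bankruptcy rates that vanish on $[0,\infty)$, where dividends are paid.

Without such assumptions several bands may be needed, as Azcue and Muler \cite{AM} showed in the problem without costs. Avram, Palmowski and Pistorius \cite{APP} construct the bands recursively, for a general SNLP with fixed costs and a penalty at ruin. Albrecher and Garc\'ia Flores \cite{AG} compute an example with four bands, and point out that the available algorithms cannot tell in advance whether finitely many suffice. A bankruptcy rate acting inside the dividend region has been studied by Bodnariu, Engler and Rodosthenous \cite{BER}, for Brownian motion, a rate with one step and no transaction cost; see \cite{AWZ,XLXP} for other recent Omega models. To our knowledge, these works leave open how complicated an optimal strategy can be, and how much is lost by using a simpler one.

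We answer both questions for every SNLP, in the worst case over non-increasing rates $\omega\colon\reals\to[0,\phi]$. Call a level to which the surplus is reduced a \emph{lower barrier}. Our main result, Theorem \ref{thm:main}, is a dichotomy. If $\sigma^2\Phi(q+\phi)^2\geq2\phi$, a double barrier strategy is always optimal. If not, then for small $\beta$ the worst-case number of lower barriers is comparable to the solution $n$ of
\[
n\,\psi(n)=1/\beta ,
\]
and, for each fixed small $\beta$, the worst-case loss of the best strategy with $K$ bands is comparable to $1/(K\psi(K))$. Thus complexity is governed by the small-scale behaviour of the paths, and log-convexity gives no protection once the rate may vary in the dividend region. Theorem \ref{thm:explicit} adds that
\[
1+\frac{\Phi(q)^{-1/2}-\Phi(q+\phi)^{-1/2}}{\sqrt{2\beta}}
\]
lower barriers always suffice, and that a pure drift attains this bound asymptotically. Theorem \ref{thm:CL} returns to rates vanishing on $[0,\infty)$, as in \cite{Mata}. In the Cram\'er--Lundberg model with claim rate $\lambda$, a double barrier strategy is then always optimal if $\lambda\phi\leq q^2$. Otherwise the worst case over claim distributions needs the order of $\beta^{-1/3}$ lower barriers.

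We do not use scale functions. The explicit bound rests on an exponential tangent inequality for the value function and on the two-point logarithmic Sobolev inequality. The main theorem rests on a bounded variation estimate, which is a probabilistic, non-local version of an idea of Br\'ezis and Kinderlehrer \cite{BK} for obstacle problems. The comparison of $\sigma^2\Phi(q+\phi)^2$ with $2\phi$ also occurs in \cite{Renaud19}, where for $\sigma>0$ it decides whether the optimal Parisian barrier is positive.

Section \ref{sec:prelim} sets up the problem and Section \ref{sec:verif} provides the verification arguments. Sections \ref{sec:explicit}, \ref{sec:main} and \ref{sec:CL} prove the three theorems, and Section \ref{sec:examples} gives examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{L\'evy processes}
Let $X$ be a L\'evy process with no positive jumps, on a filtered space satisfying the usual conditions. We exclude non-increasing paths but allow a positive pure drift. We write $\e_x$ for expectation given $X_0=x$, and $P_tf(x)=\e_xf(X_t)$. The Laplace exponent and the generator are
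\begin{align*}
\psi(\theta)&=\gamma\theta+\tfrac12\sigma^2\theta^2+\int_0^\infty\big(e^{-\theta z}-1+\theta z\ind_{\{z\leq1\}}\big)\nu(\diff z),\\
\Gamma f(x)&=\gamma f'(x)+\tfrac12\sigma^2f''(x)+\int_0^\infty\big(f(x-z)-f(x)+zf'(x)\ind_{\{z\leq1\}}\big)\nu(\diff z).
\end{align*}
For $p>0$, let $\Phi(p)$ be the positive root of $\psi=p$. Let $\tau_B$ be the entry time of $X$ into $B$, and $\overline X$ the running supremum. Recall from \cite{Kyprianou} that
\begin{equation}\label{eq:passage}
\e_x\big[e^{-p\tau_{[y,\infty)}}\big]=e^{-\Phi(p)(y-x)},\qquad x\leq y.
\end{equation}
Fix $q>0$ and $\phi>0$. By \eqref{eq:passage}, at an independent exponential time $\mathbf e_q$ of rate $q$ the variable $\overline X_{\mathbf e_q}-X_0$ has mean $1/\Phi(q)$. Hence $e^{-qt}(1+\overline X{}_t^+)$ is dominated by an integrable variable and tends to $0$.

Unless stated otherwise, $C$ denotes constants depending only on $X$, $q$ and $\phi$, and $\asymp$ means that the ratio lies between two such positive constants. Put
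\[
\kappa(\theta)=1+\sigma^2\theta+\int_{(0,1]}z\,(1\wedge\theta z)\,\nu(\diff z),\qquad
\Psi(\xi)=\psi(i\xi)-\int_{(1,\infty)}(e^{-i\xi z}-1)\,\nu(\diff z).
\]

\begin{lemma}\label{lem:symbol}
There is $\xi_0\geq1$ such that, for $\xi\geq\xi_0$ and $s\geq1$,
\begin{gather}
\psi(\xi)\asymp\xi\kappa(\xi)\asymp|\Psi(\pm\xi)|,\qquad|\Psi'(\pm\xi)|\leq C\psi(\xi)/\xi,\label{eq:symbol}\\
s\psi(\xi)\leq\psi(s\xi)\leq Cs^2\psi(\xi).\label{eq:doubling}
\end{gather}
If $f$ is smooth and $\|f^{(j)}\|_\infty\leq\xi^j$ for $j=0,1,2$, then $\|f\|_\infty+\|\Gamma f\|_\infty\leq C\psi(\xi)$.
\end{lemma}

\begin{proof}
If $X$ has bounded variation, with drift $d>0$, then $\kappa$ is bounded, $\psi(\xi)\sim d\xi$ and $\Psi(\xi)\sim id\xi$. Otherwise $\kappa(\xi)\to\infty$, so terms of order $\xi$ are negligible. It then suffices to note that $e^{-t}-1+t$ and $(1-\cos t)+(t-\sin t)$ are both comparable to $t(1\wedge t)$ for $t>0$. In all cases $\Psi'(\xi)=i\gamma-\sigma^2\xi+i\int_{(0,1]}z(1-e^{-i\xi z})\nu(\diff z)$ is $O(\kappa(|\xi|))$. This proves \eqref{eq:symbol}. Convexity of $\psi$ and $\kappa(s\xi)\leq s\kappa(\xi)$ give \eqref{eq:doubling}. The last claim follows from $|f(x-z)-f(x)+zf'(x)|\leq2\xi z(1\wedge\xi z)$.
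\end{proof}

\subsection{Optimisation problem}
Let $\cR_\phi$ be the set of non-increasing functions $\omega\colon\reals\to[0,\phi]$, and $\cR^0_\phi$ the subset of those vanishing on $[0,\infty)$. The bankruptcy rate functions of \cite{Mata} belong to $\cR_\phi^0$. Write $\omega_q=q+\omega$.

A strategy $\pi$ consists of stopping times $T_1\leq T_2\leq\cdots$ and $\mathcal F_{T_k}$-measurable payments $\ell_k\geq\beta$, each of which leaves a non-negative surplus. The controlled surplus is $U_t=X_t-\sum_k\ell_k\ind_{\{T_k\leq t\}}$. Bankruptcy occurs when $\int_0^t\omega(U_s)\diff s$ exceeds an independent unit exponential variable. Integrating this variable out, the performance function and the value function are
\[
v_\pi(x)=\e_x\Big[\sum_{k:\,T_k<\infty}e^{-\int_0^{T_k}\omega_q(U_s)\diff s}(\ell_k-\beta)\Big],\qquad v_*=\sup_\pi v_\pi .
\]
Requiring $\ell_k\geq\beta$ does not change $v_*$: deleting smaller payments removes negative terms and lowers the bankruptcy rate afterwards.

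\subsection{Band strategies}
A \emph{stationary strategy} is given by a closed set $B\subset[\beta,\infty)$ and a Borel map $y$ on $B$ with $0\leq y(x)\leq x-\beta$. It pays exactly when the surplus is at a point $x\in B$, and then reduces it to $y(x)$. It is a \emph{$K$-band strategy} if $B$ is a union of at most $K$ intervals, on each of which $y$ is constant. A double barrier strategy has $B=[c_2,\infty)$ and $y=c_1$.

We measure complexity in two ways. Let $N(\beta,\omega)$ be the least cardinality of a set $S$ such that, from every initial surplus, some optimal strategy leaves the surplus in $S$ after each payment. This is the number of lower barriers needed. Let
\[
E_K(\beta,\omega)=\inf\Big\{\sup_{x\in\reals}\big(v_*(x)-v_\pi(x)\big):\ \pi\text{ is a $K$-band strategy}\Big\}.
\]
Finally, for $\varepsilon>0$, let $n(\varepsilon)$ be the unique positive solution of $n\psi(n)=1/\varepsilon$.

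\section{Verification of optimality}\label{sec:verif}

The material in this section is of a standard kind. Fix $\omega\in\cR_\phi$ and $\beta>0$, and put
\[
D_t=e^{-\int_0^t\omega_q(X_s)\diff s},\qquad Mf(x)=\sup_{x\wedge0\leq y\leq x}\big(f(y)+x-y-\beta\big).
\]
Let $\cC$ be the set of continuous, non-negative, non-decreasing functions of at most linear growth. Discounted quantities are taken to be zero at time $\infty$.

\begin{lemma}[Verification lemma]\label{lem:verif}
Let $f\in\cC$.
\begin{enumerate}
\item If $D_tf(X_t)$ is a supermartingale for every initial point and $f\geq Mf$, then $f\geq v_*$.
\item Let $\pi=(B,y)$ be stationary. If $f(x)=\e_x[D_{\tau_B}f(X_{\tau_B})]$ on $\reals$ and $f(x)\leq f(y(x))+x-y(x)-\beta$ on $B$, then $f\leq v_\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the strong Markov property and optional stopping between payments, and the stated inequality at each payment. This compares $f(x)$ with the expected discounted sum of the first $k$ net payments, plus a remainder. The remainder is non-negative and at most a constant times $\e_x[e^{-qT_k}(1+\overline X{}^+_{T_k})]$. It tends to $0$, since $k\beta\leq\overline X_{T_k}$ on $\{T_k<\infty\}$ forces $T_k\to\infty$.
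\end{proof}

From now on we write $v=v_*$. For $x\geq0$ we put
\[
w(x)=v(x)-x,\qquad m(x)=\sup_{[0,x]}w,\qquad A=\{v=Mv\}=\{x\geq0:\ w(x)=m(x)-\beta\}.
\]

\begin{proposition}\label{prop:value}
The function $v$ is positive, locally Lipschitz and in $\cC$. It satisfies $v\geq Mv$ and
\begin{equation}\label{eq:bounds}
x^+-\beta\leq v(x)\leq x^++\frac1{\Phi(q)},\qquad v(x)\geq e^{-\Phi(q+\phi)(y-x)}v(y)\quad(x\leq y).
\end{equation}
The process $D_tv(X_t)$ is a supermartingale, and a martingale when stopped at $\tau_A$. If $y(x)$ is the least point at which $w$ equals $m(x)$, then the stationary strategy $\pi_*=(A,y)$ is optimal. Moreover,
\begin{equation}\label{eq:slopes}
v(x+\delta)\geq v(x)+\delta,\qquad v(x-\delta)\geq v(x)-\delta,\qquad x\in A,\ 0<\delta\leq\beta .
\end{equation}
\end{proposition}

\begin{proof}
We use iterated optimal stopping. Let $f_0=0$ and $f_{k+1}(x)=\sup_T\e_x[D_T(Mf_k)^+(X_T)]$. The function $\bar f(x)=\e_x\overline X{}^+_{\mathbf e_q}$ is $q$-excessive and equals $x+1/\Phi(q)$ on $[0,\infty)$, so $M\bar f\leq\bar f$. By induction $f_k\leq f_{k+1}\leq\bar f$. Each $f_k$ is non-decreasing, because $\omega$ is non-increasing. Each $f_k$ satisfies the last inequality in \eqref{eq:bounds}, by waiting until $X$ reaches $y$. The limit $f$ inherits these properties, so it is locally Lipschitz. By monotone convergence,
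\[
f(x)=\sup_T\e_x[D_T(Mf)^+(X_T)].
\]
In particular $f\geq Mf\geq x^+-\beta$, and therefore $f>0$ everywhere.

This is an optimal stopping problem for $X$ killed at rate $\omega_q$. The gain and the value are continuous, and the gain process is dominated by an integrable variable. In this situation the value is excessive and the entry time into the contact set is optimal \cite[Section 2.2]{PS}. The contact set is $\{f=Mf\}$. If $x$ lies in it and $y$ attains $Mf(x)$, then $x-y-\beta=f(x)-f(y)\geq0$. Both parts of Lemma \ref{lem:verif} now apply, so $f=v$ and $\pi_*$ is optimal. For \eqref{eq:slopes}, use $y(x)\leq x-\beta$ as a competitor in $v(x\pm\delta)\geq Mv(x\pm\delta)$.
\end{proof}

Note that $m$ is locally constant wherever $w<m$, and in particular near $A$. Also, $y(x)$ depends only on $m(x)$. Hence $N(\beta,\omega)$ is at most the number of values of $m$ on $A$. The next lemma is our tool for lower bounds.

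\begin{lemma}\label{lem:construct}
Let $V\in\cC$ satisfy $V\geq MV$. Suppose that $D_tV(X_t)+\int_0^tD_sg(X_s)\diff s$ is a local martingale for every initial point, where $g\geq0$ vanishes outside $\{V=MV\}$. Then $V=v$. If the first payment of a strategy $\pi$ is made at time $T$ and leaves the surplus $Y$, then
\begin{equation}\label{eq:loss}
v(x)-v_\pi(x)\geq\e_x\Big[\int_0^TD_tg(X_t)\diff t+D_T\big(w(X_T)-w(Y)+\beta\big)\Big],
\end{equation}
and both terms are non-negative. If $g>0$ on $k$ open intervals on which $m$ takes $k$ different values, then $N(\beta,\omega)\geq k$.
\end{lemma}

\begin{proof}
By dominated and monotone convergence, $V(x)=\e_x[D_TV(X_T)+\int_0^TD_tg(X_t)\diff t]$ for every stopping time $T$. Lemma \ref{lem:verif} gives $V=v$. Its proof also gives $v_\pi(x)\leq\e_x[D_T(X_T-Y-\beta+V(Y))]$, and \eqref{eq:loss} follows. If $g>0$ near $x$, an optimal strategy from $x$ must therefore have $T=0$ and $w(Y)=m(x)$. Different values of $m$ need different levels $Y$.
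\end{proof}

In our applications, $V$ is either $C^1$ with a bounded, piecewise continuous second derivative, or Lipschitz and piecewise $C^1$ with $\sigma=0$ and $\nu$ finite. It\^o's formula then gives the local martingale property with $g=\omega_qV-\Gamma V$.

\section{An explicit bound on the number of lower barriers}\label{sec:explicit}

A \emph{gap} is a connected component of $\reals\setminus A$. No gap is unbounded above, since $v(x)=\e_x[D_{\tau_A}v(X_{\tau_A})]$ would then be bounded. We call the right endpoint of a gap an \emph{upper barrier}.

\begin{proposition}[Exponential tangent]\label{prop:tangent}
Let $b\in A$ and $\theta=1/v(b)$. Then $\theta\leq\Phi(q+\phi)$, and $e^{-\theta x}v(x)$ is non-decreasing on $(-\infty,b]$. If $b$ is an upper barrier, then also $\theta\geq\Phi(q)$ and
\begin{equation}\label{eq:tangent}
v(x)\leq v(b)\,e^{\theta(x-b)},\qquad x\in\reals .
\end{equation}
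\end{proposition}

\begin{proof}
By \eqref{eq:bounds} and \eqref{eq:slopes}, $v(b)+\delta\leq e^{\Phi(q+\phi)\delta}v(b)$ for small $\delta>0$. Thus $\theta\leq\Phi(q+\phi)$.

Since $\omega$ is non-increasing, $D_t$ is the discount factor along $X+\delta$ multiplied by a non-increasing process. Hence $D_tv(X_t+\delta)$ is a supermartingale. Let $x\leq b$. There are no upward jumps, so $X_{\tau_A}\leq b$, and \eqref{eq:slopes} gives
\[
v(x+\delta)\geq\e_x\big[D_{\tau_A}(v(X_{\tau_A})+\delta)\big]\geq(1+\theta\delta)\,v(x).
\]
So $v'\geq\theta v$ almost everywhere on $(-\infty,b)$.

Now let $b$ be an upper barrier, and choose a finite $a<b$ with $(a,b)\cap A=\emptyset$. We continue $v$ harmonically beyond $b$. Let $S_y$ be the exit time from $(a,y)$. For $a<x\leq y$ put
\[
e_y(x)=\e_x[D_{S_y};X_{S_y}=y]>0,\qquad d_y(x)=\e_x[D_{S_y}v(X_{S_y});X_{S_y}\leq a].
\]
For $a<x\leq x'\leq y$, the strong Markov property gives
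\begin{equation}\label{eq:markov}
e_y(x)=e_{x'}(x)e_y(x'),\qquad d_y(x)=d_{x'}(x)+e_{x'}(x)d_y(x').
\end{equation}
Let $h=v$ on $(-\infty,b]$, and $h(y)=(v(b)-d_y(b))/e_y(b)$ for $y>b$. The supermartingale property shows that $h\geq v>0$. As $y-x'\downarrow0$ with $x'\geq b$, we have $e_y(x')\to1$ and $d_y(x')\to0$, so $h$ is continuous. Using \eqref{eq:markov} once with $x=b$ and once with $x'=b$, we get
\[
h(x)=e_y(x)h(y)+d_y(x),\qquad a<x\leq y,\quad y\geq b .
\]
Thus $D_th(X_t)$ stopped at $S_y$ is a bounded martingale.

Let $F_\delta(x)=h(x+\delta)-e^{\theta\delta}h(x)$, with $0<\delta<\beta\wedge\frac{b-a}2$. By the shift argument above, $D_tF_\delta(X_t)$ stopped at $S_y$ is a supermartingale. By the first part, $F_\delta\geq0$ on $(-\infty,a]$. Hence, for $y\geq b$, \eqref{eq:slopes} yields
\[
e_y(b-\delta)F_\delta(y)\leq F_\delta(b-\delta)\leq v(b)\big(1-e^{\theta\delta}(1-\theta\delta)\big)=O(\delta^2).
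\]
Here $e_y(b-\delta)\geq e_y(\frac{a+b}2)>0$. So the continuous function $e^{-\theta y}h(y)$ has non-positive upper right derivative on $[b,\infty)$, and is non-increasing there. This proves \eqref{eq:tangent} for $h$, and hence for $v$.

Finally, with $S=S_{b+1}>0$ we have $v(b)=\e_b[D_Sh(X_S)]\leq v(b)\e_b[e^{-qS+\theta(X_S-b)}]$. If $\psi(\theta)<q$, the last expectation is less than $1$. Therefore $\theta\geq\Phi(q)$.
\end{proof}

By \eqref{eq:bounds}, every upper barrier is at most $\beta+1/\Phi(q)$. Consequently
\begin{equation}\label{eq:top}
[\beta+1/\Phi(q),\infty)\subset A,\quad\text{and $w$ is constant on this half-line.}
\end{equation}
Let $m_1<\dots<m_k$ be any values taken by $m$ on $A$. Let $y_j$ be the least point where $w=m_j$, and $b_j$ the least point of $A$ where $m=m_j$. Then $[y_j,b_j)$ misses $A$, so $b_j$ is an upper barrier, and
\begin{equation}\label{eq:cells}
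y_j<b_j<y_{j+1},\qquad w(y_j)-w(b_j)=\beta,\qquad w(y_{j+1})-w(b_j)>\beta .
\end{equation}

\begin{theorem}\label{thm:explicit}
For every $X$, every $\omega\in\cR_\phi$ and every $\beta>0$,
\[
N(\beta,\omega)\leq1+\frac{\Phi(q)^{-1/2}-\Phi(q+\phi)^{-1/2}}{\sqrt{2\beta}}.
\]
For $X_t=X_0+t$, the ratio of $\sup_{\omega\in\cR_\phi}N(\beta,\omega)$ to the right-hand side tends to $1$ as $\beta\downarrow0$.
\end{theorem}

\begin{proof}
Let $I(s,t)=s\log(s/t)-s+t$. Taking logarithms in \eqref{eq:tangent} gives
\[
w(x)-w(b)\leq I(v(b),v(x)),\qquad x\geq0,
\]
for each upper barrier $b$. Put $s=v(b_j)$, $t=v(y_{j+1})$ and $s'=v(b_{j+1})$. By \eqref{eq:cells}, both $I(s,t)$ and $I(s',t)$ are at least $\beta$. In particular $t=ps+(1-p)s'$ for some $p\in(0,1)$, and averaging gives
\[
\beta\leq ps\log\frac st+(1-p)s'\log\frac{s'}t
\leq p(1-p)\,\frac{\log p-\log(1-p)}{2p-1}\,\big(\sqrt{s'}-\sqrt s\big)^2 .
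\]
The second inequality is the logarithmic Sobolev inequality on two points \cite[Appendix]{DSC}, read by continuity at $p=1/2$. The logarithmic mean is at least the geometric mean, so the coefficient is at most $\sqrt{p(1-p)}\leq1/2$. Thus
\[
\sqrt{v(b_{j+1})}-\sqrt{v(b_j)}\geq\sqrt{2\beta}.
\]
All the $v(b_j)$ lie in $[1/\Phi(q+\phi),1/\Phi(q)]$, and the bound follows.

Now let $X_t=X_0+t$, so that $\Phi(p)=p$, and fix $\varepsilon>0$. Starting from $s_1=1/(q+\phi)$, define $0<t_0<s_1<t_1<s_2<\cdots$ by
\[
I(s_j,t_{j-1})=\beta,\qquad I(s_j,t_j)=(1+\varepsilon)^2\beta .
\]
Let $k$ be the last index with $s_k\leq1/q$, and let $\eta>0$ be small. We build $V$ and $\omega$ together, with $V(0)=t_0$. Put $\omega_q=1/s_j$ while $V\in[t_{j-1},t_j)$, $j<k$. Put $\omega_q=1/s_1$ while $V<t_0$, and $\omega_q=1/s_k$ while $V\geq t_{k-1}$. Then $\omega\in\cR_\phi$. Let $V'=1$ while $V\in[s_j,s_j+\eta]$, $j<k$, and while $V\geq s_k$. Let $V'=\omega_qV$ elsewhere.

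Where $V'=V/s_j$, the functions $V(x)-x$ and $I(s_j,V(x))$ have the same derivative. So on $[0,\infty)$ the function $V(x)-x$ falls by $\beta$, stays flat, rises by more than $\beta$, and so on, with $k$ flat pieces in all. The function $g=\omega_qV-V'$ is positive inside the flat pieces and zero outside them. By Lemma \ref{lem:construct}, $N(\beta,\omega)\geq k$.

Since $I(s,t)\sim2(\sqrt s-\sqrt t)^2$ as $t/s\to1$, we have $\sqrt{s_{j+1}}-\sqrt{s_j}\sim(1+\varepsilon/2)\sqrt{2\beta}$ as $\beta\downarrow0$, uniformly in $j\leq k$. Letting $\varepsilon\downarrow0$ finishes the proof.
\end{proof}

\section{Optimal strategies for a general bankruptcy rate}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $X$ be any SNLP as in Section \ref{sec:prelim}, and let $q,\phi>0$.
\begin{enumerate}
\item If $\sigma^2\Phi(q+\phi)^2\geq2\phi$, then a double barrier strategy is optimal for every $\omega\in\cR_\phi$ and every $\beta>0$.
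\item If $\sigma^2\Phi(q+\phi)^2<2\phi$, then there are $\beta_0>0$ and $C$ such that, for $0<\beta\leq\beta_0$,
\[
\frac{n(\beta)}C\leq\sup_{\omega\in\cR_\phi}N(\beta,\omega)\leq Cn(\beta),
\]
and, for all $K$ larger than some $K_0(\beta)$,
\[
\frac1{CK\psi(K)}\leq\sup_{\omega\in\cR_\phi}E_K(\beta,\omega)\leq\frac C{\beta K\psi(K)}.
\]
\end{enumerate}
\end{theorem}

We prove it in three steps. Write $\psi_0(\theta)=\psi(\theta)-\frac12\sigma^2\theta^2$. The hypothesis of part (2) says exactly that $\psi_0(\Phi(q+\phi))>q$.

\subsection{The double barrier case}
Suppose that $(a,b)$ is a bounded gap. Since $m$ is constant near $a$ and near $b$,
\begin{equation}\label{eq:gap}
w>w(a)\text{ just to the right of }a,\qquad w>w(b)\text{ just to the left of }b.
\end{equation}
So $w$ attains its maximum over $[a,b]$ at an interior point $c$. By Proposition \ref{prop:tangent}, $\theta:=1/v(c)<1/v(a)\leq\Phi(q+\phi)$. Put
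\[
l(x)=v(c)+x-c,\qquad H(x)=v(c)e^{\theta(x-c)}.
\]
Then $v\leq l\leq H$ on $[a,b]$. For $x\leq a$, the same proposition gives $v(x)\leq v(a)e^{(x-a)/v(a)}\leq H(x)$.

Let $f=\chi l+(1-\chi)H$, where $0\leq\chi\leq1$ is smooth, supported in $(a,b)$ and equal to $1$ near $c$. Then $v\leq f\leq H$ on $(-\infty,b]$. If $S$ is the exit time from a small neighbourhood of $c$, then
\[
f(c)=\e_c[D_Sv(X_S)]\leq\e_c[e^{-qS}f(X_S)].
\]
Dynkin's formula and continuity of $\Gamma f$ give $\Gamma f(c)\geq qv(c)$. On the other hand, $f\leq H$, the two functions agree to first order at $c$, and $f''(c)=0$. Hence $\Gamma f(c)\leq v(c)\psi_0(\theta)$, and so $\psi_0(\theta)\geq q$. As $\psi_0$ is convex and vanishes at $0$, we get $\psi_0(\Phi(q+\phi))>q$.

Under the hypothesis of part (1) there is therefore no bounded gap. Then $A$ is a half-line on which $m$ is constant, and $\pi_*$ is a double barrier strategy.

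\subsection{Upper bounds}
In this subsection $\beta\leq1$ and $\omega\in\cR_\phi$ are arbitrary, and the constants depend on neither. Let $R=1+1/\Phi(q)$. Fix a smooth non-decreasing $\chi$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$, and put
\[
u=v'-\chi .
\]
Then $u=w'$ on $(0,\infty)$, and $u=0$ on $(R,\infty)$ by \eqref{eq:top}. Also $\|u\|_1\leq v(R)+R+1\leq C$. We write $\hat u(\xi)=\int e^{-i\xi x}u(x)\diff x$.

\begin{lemma}\label{lem:BV}
There is a signed measure $\mu$ with $\hat\mu(\xi)=\psi(i\xi)\hat u(\xi)$ whose total variation is at most $4C_1$, where $C_1=2(q+\phi)v(R+1)+(R+1)\|\Gamma\chi\|_\infty\leq C$.
\end{lemma}

\begin{proof}
For $0<\delta\leq\beta$ let
\[
u_\delta=\frac{v(\cdot+\delta)-v}\delta-\chi,\qquad f_\delta=\frac{(\omega_qv)(\cdot+\delta)-\omega_qv}\delta-\Gamma\chi,\qquad\bar f_\delta=|f_\delta|\ind_{(-\infty,R]}.
\]
The variation of $\omega_qv$ on $(-\infty,R+1]$ is at most $2(q+\phi)v(R+1)$, and $\Gamma\chi=0$ on $(-\infty,-1]$. Hence $\|\bar f_\delta\|_1\leq C_1$. The function $u_\delta$ is continuous and integrable, and vanishes on $[R,\infty)$. By \eqref{eq:slopes}, $u_\delta\geq0$ on $A$ and $u_\delta\leq0$ on $A-\delta$.

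By Proposition \ref{prop:value} and integration by parts, $v(X_t)-\int_0^t(\omega_qv)(X_s)\diff s$ is a supermartingale, and a martingale up to $\tau_A$. We apply this to $X$ and to $X+\delta$. It follows that
\[
u_\delta(X_t)-\int_0^tf_\delta(X_s)\diff s
\]
is a submartingale up to $\tau_{A-\delta}$ and a supermartingale up to $\tau_A$. Stop it on entering $\{u_\delta\leq0\}$ in the first case, and $\{u_\delta\geq0\}$ in the second. Before either time $X<R$. We obtain, for both signs,
\[
u_\delta^\pm\leq P_tu_\delta^\pm+\int_0^tP_s\bar f_\delta\,\diff s\quad\text{on }\reals .
\]
Since $P_t$ preserves Lebesgue integrals,
\[
\|u_\delta^\pm-P_tu_\delta^\pm\|_1=2\int(u_\delta^\pm-P_tu_\delta^\pm)^+\diff x\leq2C_1t .
\]
Now $u_\delta\to u$ in $L^1$, so $\|P_tu-u\|_1\leq4C_1t$. The Fourier transform of $(P_tu-u)/t$ is $t^{-1}(e^{t\psi(i\xi)}-1)\hat u(\xi)$. Any vague limit point of these functions as $t\downarrow0$ serves as $\mu$.
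\end{proof}

Call an interval $J\subset[0,\infty)$ an \emph{$\varepsilon$-oscillation} if $\int_J(w')^+\geq\varepsilon$ and $\int_J(w')^-\geq\varepsilon$.

\begin{lemma}\label{lem:osc}
For $0<\varepsilon\leq1$, a family of $\varepsilon$-oscillations with disjoint interiors has at most $Cn(\varepsilon)$ members.
\end{lemma}

\begin{proof}
We first approximate $u$ by entire functions. Removing the jumps larger than $1$ in Lemma \ref{lem:BV}, we have $\Psi\hat u=\hat\mu_1$ for a measure $\mu_1$ of total variation at most $4C_1+2\nu(1,\infty)\|u\|_1\leq C$. Fix a smooth even $\rho$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define $F_\Lambda$ by $\hat F_\Lambda(\xi)=\rho(\xi/\Lambda)\hat u(\xi)$. Then $F_\Lambda\to u$ in $L^1$ as $\Lambda\to\infty$. For $\Lambda\geq\xi_0$,
\[
F_{2\Lambda}-F_\Lambda=G_\Lambda*\mu_1,\qquad\hat G_\Lambda(\xi)=\frac{\rho(\xi/2\Lambda)-\rho(\xi/\Lambda)}{\Psi(\xi)} .
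\]
The function $\hat G_\Lambda$ is supported in $\{\Lambda\leq|\xi|\leq4\Lambda\}$. By \eqref{eq:symbol}, $|\hat G_\Lambda|\leq C/\psi(\Lambda)$ and $|\hat G_\Lambda'|\leq C/(\Lambda\psi(\Lambda))$. The Cauchy--Schwarz inequality on $\{|x|\leq1/\Lambda\}$ and on its complement, followed by Plancherel's identity, gives
\[
\|G_\Lambda\|_1\leq C\big(\Lambda^{-1/2}\|\hat G_\Lambda\|_2+\Lambda^{1/2}\|\hat G_\Lambda'\|_2\big)\leq C/\psi(\Lambda).
\]
Summing over $\Lambda,2\Lambda,4\Lambda,\dots$ with \eqref{eq:doubling}, we find
\begin{equation}\label{eq:approx}
\|u-F_\Lambda\|_1\leq C/\psi(\Lambda).
\end{equation}

Take $\Lambda=n(\varepsilon)\vee\xi_0$. Then $\Lambda\leq Cn(\varepsilon)$, and the right-hand side of \eqref{eq:approx} is at most $C\varepsilon n(\varepsilon)$. Consider $k$ oscillations with disjoint interiors; we may assume that they lie in $[0,R]$. If $|F_\Lambda|\leq\varepsilon/R$ on $[0,R]$, then $2k\varepsilon\leq\varepsilon+C\varepsilon n(\varepsilon)$, as required.

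Otherwise $|F_\Lambda(x_0)|>\varepsilon/R$ for some $x_0\in[0,R]$. The function $F_\Lambda$ is real on $\reals$ and entire, with $|F_\Lambda(z)|\leq C\Lambda e^{2\Lambda|\mathrm{Im}\,z|}$. Apply Jensen's formula on the disc of radius $2R$ about $x_0$. It shows that the number of zeros of $F_\Lambda$ in $[0,R]$ is at most
\[
C\big(\Lambda+\log(1/\varepsilon)\big)\leq Cn(\varepsilon),
\]
where we used $1/\varepsilon\leq Cn(\varepsilon)^3$. On an oscillation $J$ with no interior zero, $F_\Lambda$ has one sign, so $\int_J|u-F_\Lambda|\geq\varepsilon$. By \eqref{eq:approx}, there are at most $Cn(\varepsilon)$ of these as well.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
By \eqref{eq:cells}, the intervals $[y_j,y_{j+1}]$ are $\beta$-oscillations. Hence $N(\beta,\omega)\leq Cn(\beta)$.

Next let $\beta,\varepsilon\leq1/2$, and mark by a tilde the objects of the problem with cost $\beta+\varepsilon$. The function $z=\tilde w-\tilde m+\beta+\varepsilon$ on $[0,\infty)$ is non-negative and vanishes exactly on $\tilde A$. Let $B$ be the union of the components of $\{z\leq\varepsilon\}$ that meet $\tilde A$.

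Suppose that $a<a'$ are points of $\tilde A$ in different components. Then $z(x)>\varepsilon$ for some $x\in(a,a')$, so $\tilde w(x)-\tilde w(a)>\varepsilon$. Also $\max_{[x,a']}\tilde w-\tilde w(a')>\varepsilon$: this difference is at least $z(x)$ if $\tilde m(a')=\tilde m(x)$, and equals $\beta+\varepsilon$ otherwise. Thus $[a,a']$ is an $\varepsilon$-oscillation of $\tilde w$. By Lemma \ref{lem:osc}, $B$ has at most $C_2n(\varepsilon)$ components, for a constant $C_2\geq1$.

On $B$ we have $\tilde m-\tilde w\geq\beta$. So $\tilde y$ is constant on each component, and
\[
\tilde v(x)\leq\tilde v(\tilde y(x))+x-\tilde y(x)-\beta,\qquad x\in B .
\]
In particular $\tilde y(x)\leq x-\beta$. Since $\tau_B\leq\tau_{\tilde A}$, Lemma \ref{lem:verif}(2) shows that $\pi=(B,\tilde y)$, used with cost $\beta$, satisfies $v_\pi\geq\tilde v$.

It remains to compare $\tilde v$ with $v$. Let $\mathcal N(x)$ be the expected discounted number of payments under $\pi_*$. With cost $\beta/2$ this strategy earns $v+\beta\mathcal N/2$, so \eqref{eq:bounds} gives $\mathcal N\leq C/\beta$. With cost $\beta+\varepsilon$ it earns $v-\varepsilon\mathcal N$, and deleting payments below $\beta+\varepsilon$ can only improve it. Thus $v-v_\pi\leq v-\tilde v\leq C\varepsilon/\beta$. For large $K$, choose $\varepsilon$ with $n(\varepsilon)=K/C_2$. By \eqref{eq:doubling}, $\varepsilon\leq C/(K\psi(K))$.
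\end{proof}

\subsection{Lower bounds}
Assume now that $\psi_0(\theta)>q$, where $\theta=\Phi(q+\phi)$. We prescribe the value function and solve for the bankruptcy rate. Let $V_0(x)=e^{\theta x}/\theta$ for $x\leq0$, and $V_0(x)=1/\theta+x$ for $x\geq0$.

\begin{lemma}\label{lem:realise}
There are $L,a>0$, depending only on $X,q,\phi$, with the following property. Let $p$ be smooth, zero on $(-\infty,0]$ and constant on $[L,\infty)$. Let $g_0\geq0$ be smooth and supported in $[0,L]$. Suppose that
\[
\|p'\|_\infty+\|\Gamma p'\|_\infty+\|g_0'\|_\infty\leq a .
\]
Suppose also that $\max_{[0,x]}p-p(x)\leq\beta$ for $x\geq0$, with equality on $\{g_0>0\}\cup[L,\infty)$. Then, for some $\omega\in\cR_\phi$, Lemma \ref{lem:construct} applies to $V=V_0+p$, with $g=g_0$ on $(0,L)$.
\end{lemma}

\begin{proof}
Let $\Theta=\Gamma V_0$ on $(0,\infty)$. It is continuous. It is also non-increasing, because $V_0'\leq1$ makes $V_0(x-z)-V_0(x)$ non-increasing in $x>0$. By dominated convergence, $\Theta(0):=\Theta(0+)=\psi_0(\theta)/\theta>qV_0(0)$. Choose $L$ with $\Theta(L)>qV_0(L)$. Then choose $0<a\leq(1\wedge q)/2$ with $\Theta(L)-aL\geq q(V_0(L)+aL)$.

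Put $Q=\Theta+\Gamma p+g_0$ on $[0,\infty)$. Since $\Gamma p(0)=g_0(0)=0$ and $(\Gamma p)'=\Gamma p'$, we have $Q\geq qV$ on $[0,L]$. Also $V'\geq1/2$ on $[0,\infty)$. Hence, for $0\leq x\leq L$ and $y\geq x$,
\begin{equation}\label{eq:monotone}
Q(y)\leq Q(x)+a(y-x)\leq Q(x)+q\big(V(y)-V(x)\big)\leq\frac{Q(x)}{V(x)}V(y).
\end{equation}
Define $\omega_q=q+\phi$ on $(-\infty,0)$, and $\omega_q(x)=(Q/V)(x\wedge L)$ for $x\geq0$. By \eqref{eq:monotone} and $Q(0)/V(0)=\psi_0(\theta)\leq q+\phi$, we have $\omega\in\cR_\phi$. The function $g=\omega_qV-\Gamma V$ vanishes on $(-\infty,0)$ and equals $g_0$ on $(0,L)$. It is non-negative beyond $L$, by \eqref{eq:monotone} with $x=L$. The last hypothesis on $p$ says that $V\geq MV$, with equality wherever $g>0$.
\end{proof}

Fix a smooth function $G$ that vanishes on $(-\infty,0]$, increases to $2$ on $[0,\frac13]$, decreases to $1$ on $[\frac13,\frac23]$, equals $1$ on $[\frac23,1]$, and satisfies $G(t+1)=G(t)+1$ for $t\geq0$. For $\xi>0$ and an integer $k\geq1$, put
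\begin{equation}\label{eq:stairs}
p_{\xi,k}(x)=\beta\,G(\xi x\wedge k).
\end{equation}
This smooth function is never more than $\beta$ below its running maximum. It is exactly $\beta$ below it on $k$ flat pieces, the last of which is unbounded. The running maximum is different on each piece.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Take $p=p_{\xi,k}$ with $\xi=\delta n(\beta)$ and $k=\lfloor\xi L\rfloor$, where $\delta\in(0,1)$. When $\xi\geq\xi_0$, Lemma \ref{lem:symbol} gives
\[
\|p'\|_\infty+\|\Gamma p'\|_\infty\leq C\beta\xi\psi(\xi)\leq C\delta^2 .
\]
Fix $\delta$ so that this is at most $a/2$. Then take $\beta_0\leq1/2$ so small that $\xi\geq\xi_0\vee L^{-1}$ for $\beta\leq\beta_0$. Let $g_0$ consist of one sufficiently small bump in each flat piece, inside $(0,L)$. Lemmas \ref{lem:realise} and \ref{lem:construct} give $N(\beta,\omega)\geq k\geq n(\beta)/C$.

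For $E_K$, start from $p_{2/L,1}$, which is flat on $[L/2,\infty)$. After decreasing $\beta_0$, it contributes at most $a/2$ to the norm in Lemma \ref{lem:realise}. Divide $[L/2,L]$ into $2K+1$ cells of equal length $h$. Fix a smooth $\zeta\colon\reals\to[0,1]$ that is supported in $(0,\frac12)$ and equals $1$ on $[\frac18,\frac38]$. For each cell $[x_j,x_j+h]$, add
\[
\varepsilon\,\zeta\Big(\frac{x-x_j}h\Big)\ \text{ to }p,\qquad\delta h\,\zeta\Big(\frac{x-x_j}h-\frac12\Big)\ \text{ to }g_0,\qquad\text{where }\varepsilon=\frac{\delta h}{\psi(1/h)},
\]
starting from $g_0=0$. Let $K$ be so large that $1/h\geq\xi_0$ and $\varepsilon\leq\beta$. Then the running maximum of $p$ is unchanged. By Lemma \ref{lem:symbol}, the new terms contribute at most $C\delta$ to the norm, so Lemma \ref{lem:realise} applies for a small fixed $\delta$.

Let $\pi=(B,y)$ be a $K$-band strategy. The set $B$ has at most $2K$ boundary points. So the interior of some cell is either contained in $B$ or disjoint from it.

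In the first case, start at the top of the bump of $p$ in that cell. The strategy pays at once, and by \eqref{eq:loss} it loses at least $\varepsilon$.

In the second case, the cell contains an open interval $J$ of length $h/4$ on which $g=\delta h$. Start at its centre $x$, and let $S$ be the exit time from $J$. Take a smooth $f$ supported in $J$, with $f(x)=1$ and $\|f^{(j)}\|_\infty\leq Ch^{-j}$ for $j\leq2$. By Dynkin's formula and Lemma \ref{lem:symbol},
\[
1=\e_x\int_0^SD_t(\omega_qf-\Gamma f)(X_t)\diff t\leq C\psi(1/h)\,\e_x\int_0^SD_t\diff t .
\]
No payment is made before $S$, so by \eqref{eq:loss} the loss is at least $\varepsilon/C$.

Finally, $\varepsilon\asymp1/(K\psi(K))$ by \eqref{eq:doubling}. This completes the proof of Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
One may also use infinitely many cells in the last construction, with heights decreasing fast enough to keep $p$ and $g_0$ smooth and small. The same argument then gives $E_K(\beta,\omega)>0$ for every $K$, although $N(\beta,\omega)=1$. A fixed cost thus bounds the number of lower barriers, but not the number of bands.
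\end{remark}

\section{Optimal strategies when the rate vanishes on the positive half-line}\label{sec:CL}

Let $X$ now be a Cram\'er--Lundberg process with premium rate $d>0$ and claim rate $\lambda=\nu(0,\infty)\in(0,\infty)$. Over $\cR_\phi$, Theorem \ref{thm:main} gives the order $\beta^{-1/2}$. For rates in $\cR^0_\phi$ the order is smaller, even when the claim distribution $\nu/\lambda$ is allowed to vary.

\begin{theorem}\label{thm:CL}
Fix $d,\lambda,q,\phi>0$.
\begin{enumerate}
\item If $\lambda\phi\leq q^2$, then a double barrier strategy is optimal for every claim distribution, every $\omega\in\cR_\phi^0$ and every $\beta>0$.
\item If $\lambda\phi>q^2$, then for small $\beta$ the supremum of $N(\beta,\omega)$ over all claim distributions and all $\omega\in\cR^0_\phi$ lies between $\beta^{-1/3}/C$ and $C\beta^{-1/3}$, where $C=C(d,\lambda,q,\phi)$. The lower bound holds already for Parisian ruin, $\omega=\phi\ind_{(-\infty,0)}$.
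\end{enumerate}
\end{theorem}

\begin{proof}
Put $F=((\lambda+q)v-\nu*v)/d$. This function is locally Lipschitz, and
\begin{equation}\label{eq:F}
dF'=(\lambda+q)v'-\nu*v'\quad\text{a.e.}
\end{equation}
Let $x>0$ lie in a gap. Conditioning on the first claim gives, for small $t$,
\[
v(x)=e^{-(\lambda+q)t}v(x+td)+\int_0^te^{-(\lambda+q)s}(\nu*v)(x+sd)\,\diff s .
\]
Hence $v$ is $C^1$ on $(0,\infty)\setminus A$, with $v'=F$ there.

\emph{Part (1).} Suppose that $(a,b)$ is a bounded gap. By \eqref{eq:bounds}, Proposition \ref{prop:tangent} and convexity of $\psi$, almost everywhere on $(-\infty,b)$ we have
\[
v'\leq\Phi(q+\phi)\,v\leq\Phi(q+\phi)/\Phi(q)\leq1+\phi/q .
\]
Since $\lambda(1+\phi/q)\leq\lambda+q$, \eqref{eq:F} gives $dF'\geq(\lambda+q)(F-1)$ on $(a,b)$. So $w'=F-1$ cannot pass from positive to negative values there, contradicting \eqref{eq:gap}. Thus $A$ is a half-line.

\emph{Part (2), upper bound.} Let $\beta\leq1$. We have $1/\Phi(q)\leq d/q$ and $\|\Gamma\chi\|_\infty\leq d\|\chi'\|_\infty+\lambda$. So the bounds on $R$, $\|u\|_1$ and $C_1$ in Section \ref{sec:main} do not depend on the claim distribution. Lemma \ref{lem:BV} says that $du'+\nu*u-\lambda u=\mu$ in the sense of distributions. Therefore $v'$ has essential variation at most $C$ on $\reals$, and by \eqref{eq:F} so does $F'$.

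Take the points in \eqref{eq:cells} and put $h_j=y_{j+1}-y_j$. For $j\geq2$, the point $y_j$ is an interior local maximum of $w$, so $F(y_j)=1$. Somewhere in $(y_j,b_j)$ we have $F\leq1-\beta/h_j$. So the variation of $F'$ on $(y_j,y_{j+1})$ is at least $\beta/h_j^2$, for $2\leq j\leq k-1$. Summing over these $j$ and using H\"older's inequality,
\[
(k-2)^3\leq\Big(\sum h_j\Big)^2\sum h_j^{-2}\leq CR^2/\beta .
\]

\emph{Part (2), lower bound.} Let $\omega=\phi\ind_{(-\infty,0)}$. This time we solve for the claim distribution. Define $\alpha>0$ by $\phi\alpha(1+\alpha)=\lambda+q$. The hypothesis means that $\phi\alpha>q$, so $L_0=\alpha^{-1}\log(\phi\alpha/q)>0$. After a change of monetary unit we may assume that $d=\phi(1+\alpha)$.

Let $p=p_{\xi,k}$ be as in \eqref{eq:stairs}, with $\xi=\delta\beta^{-1/3}$ and $k=\lfloor\xi L_0/2\rfloor$. Let $g_0\geq0$ have one small smooth bump in each flat piece, inside $(0,L_0/2)$. Given $a>0$, we can fix $\delta$ so that, for all small $\beta$, the functions $p',p'',p''',g_0,g_0',g_0''$ can be taken bounded by $a$. Put
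\[
V(x)=(1+1/\alpha)e^x\quad(x\leq0),\qquad V(x)=1+1/\alpha+x+p(x)\quad(x\geq0).
\]
For small $a$ we have $V\in\cC$ and $V\geq MV$. With $r(z)=q+\nu(z,\infty)$, we can write
\[
\Gamma V-qV=dV'-Z,\qquad Z(x)=\int_0^\infty r(z)V'(x-z)\diff z .
\]
Suppose that
\begin{equation}\label{eq:moment}
\int_0^\infty e^{-z}r(z)\diff z=\phi\alpha .
\end{equation}
Then $g=\omega_qV-\Gamma V$ vanishes on $(-\infty,0)$, and $Z(0)=d$. On $(0,\infty)$ we have $g=Z-dV'$, and differentiation gives, almost everywhere,
\begin{equation}\label{eq:volterra}
Z(x)-Z'(x)=\frac{r(x)}\alpha+\int_0^xr(z)\,(1+p'-p'')(x-z)\,\diff z .
\end{equation}

Let $Y=d(1+p')+g_0$. Define $r$ on $[0,2L_0]$ as the solution of the Volterra equation \eqref{eq:volterra} with $Y$ in place of $Z$. Then $r(0)=\alpha d=\lambda+q$, and
\[
\frac{r'(x)}\alpha+r(x)+\int_0^xr(z)\,(p''-p''')(x-z)\,\diff z=Y'(x)-Y''(x).
\]
By Gronwall's inequality, $r$ differs from $r_0(x)=\alpha de^{-\alpha x}$ by $O(a)$ in $C^1[0,2L_0]$. In particular $r$ is decreasing for small $a$. Moreover,
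\[
\int_0^Le^{-z}r_0(z)\diff z+qe^{-L}-\phi\alpha=e^{-L}\big(q-\phi\alpha e^{-\alpha L}\big)
\]
changes sign at $L=L_0$, and $r_0(L_0)=(1+\alpha)q>q$. So for small $a$ the same expression with $r$ in place of $r_0$ vanishes at some $L\in(L_0/2,2L_0)$ with $r(L)>q$.

Redefine $r=q$ on $[L,\infty)$. Then $r-q$ is the tail of a measure $\nu$ of mass $\lambda$, and \eqref{eq:moment} holds. By \eqref{eq:volterra} and $Z(0)=Y(0)$, we get $Z=Y$ on $[0,L]$, that is, $g=g_0$ there. For $x>L$,
\[
g'(x)=q+\int_0^xr(z)p''(x-z)\diff z\geq q-(\lambda+q)aL_0>0
\]
if $a$ is small. Since $g(L)=0$, we have $g\geq0$ on $[L,\infty)$, where $V=MV$. Lemma \ref{lem:construct} gives $N(\beta,\omega)\geq k\geq\beta^{-1/3}/C$.
\end{proof}

\section{Examples}\label{sec:examples}

When $\sigma=0$, part (2) of Theorem \ref{thm:main} always applies. For Brownian motion with drift $\gamma$, it applies exactly when $\gamma\Phi(q+\phi)>q$. Whenever it applies, the worst-case orders over $\cR_\phi$ are as follows.

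\medskip
\begin{center}
\begin{tabular}{l|c|c}
Process & Lower barriers, $\beta\downarrow0$ & Loss with $K$ bands, $\beta\leq\beta_0$ fixed\\ \hline
Bounded variation & $\beta^{-1/2}$ & $K^{-2}$\\
$\psi(\theta)\asymp\theta^\alpha$ at infinity, $1<\alpha<2$ & $\beta^{-1/(1+\alpha)}$ & $K^{-1-\alpha}$\\
$\sigma>0$ & $\beta^{-1/3}$ & $K^{-3}$
\end{tabular}
\end{center}
\medskip

The numerical example of \cite{Mata} has $\psi(\theta)=0.075\,\theta+0.125\,\theta^2-0.5\,\theta/(9+\theta)$, $q=0.025$ and $\phi=1.5$. Here $\Phi(q+\phi)\approx3.36$, so $\sigma^2\Phi(q+\phi)^2\approx2.82<2\phi$. The claims are exponential, and a double barrier strategy is optimal for the rates considered there. For the same process, non-increasing rates bounded by the same $\phi$ can require the order of $\beta^{-1/3}$ lower barriers, and never more.

\end{document}
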